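# Backward Euler and Shift Bounds for Restarted Minimum Residual Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the restarted generalized conjugate residual method, equivalently restarted GMRES, for real matrices $A$ with positive-definite symmetric part. The residual ratio over a cycle of $n$ steps is at most the ideal GMRES factor $\Phi_n(A)$. We show that $\Phi_{2m}(A)$ is at most the norm of a backward Euler step whose length is half the degree-$m$ Markov constant of $A$. We give a matching lower bound on $\Phi_m(A)$, up to an absolute constant in the distance from one. We also prove that $\Phi_{2m}(A)\le\Phi_m(A+dI)^{\mu/(\mu+d)}$ for all $d\ge0$, where $\mu$ is the least eigenvalue of the symmetric part. Both the degree and the exponent are best possible. As a consequence, once $\mu$ is adjoined to the spectrum, the condition number of the eigenvectors affects the required cycle length only through its logarithm.

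## 1. Introduction

The generalized conjugate residual method (GCR) of Eisenstat, Elman, and Schultz [7] and the equivalent GMRES method [16] solve a nonsymmetric system

$$Ax=f$$

by minimizing the residual over a Krylov subspace. Their storage grows with each step, so they are normally restarted. Throughout this paper $A$ is real and its symmetric part $M$ has least eigenvalue $\mu>0$. The restarted method then converges, and we ask how much a cycle of given length achieves.

A cycle of $n$ steps multiplies the residual norm by at most

$$\Phi_n(A):=\min\{\|p(A)\|:\ \deg p\le n,\ p(0)=1\},$$

now called the ideal GMRES factor [12]. Two estimates of it appear in [7, Theorem 3.3]:

$$\Phi_n(A)\le\bigl(1-\mu^2/\|A\|^2\bigr)^{n/2}, \tag{1.1}$$

and, if $A$ has an eigenvector matrix $T$ with condition number $K(T)$,

$$\Phi_n(A)\le K(T)\min_p\max_{\lambda\in\sigma(A)}|p(\lambda)|. \tag{1.2}$$

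The first estimate and its refinements [6, 14, 19] rest on polynomials of degree one, so they credit a long cycle with no more progress per step than a short one. The second uses the full degree, but its leading constant is paid again at every restart. The same is true of later bounds based on the field of values [2, 3, 5, 15, 18], on pseudospectra [8], and on other inner products [9]. Such bounds exceed one when the best polynomial gains little in a cycle, which is the usual situation when storage is scarce.

We give three results that remain informative in this situation.

First, we identify the quantity that governs a cycle for each individual matrix. Suppose the minimal polynomial of $A$ has degree greater than $m$. Let $\tau_m$ be the largest value of $|q'(0)|$ over polynomials of degree at most $m$ with $\|q(A)\|\le1$, and let $\delta_m$ be the least eigenvalue of $\tau_mM+\frac14\tau_m^2A^TA$. Then

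$$1-52\,\delta_m\le\Phi_m(A),\qquad \Phi_{2m}(A)\le(1+\delta_m)^{-1/2}=\bigl\|(I+\tfrac12\tau_mA)^{-1}\bigr\|. \tag{1.3}$$

Second, we compare the given system with the easier shifted systems:

$$\Phi_{2m}(A)\le\Phi_m(A+dI)^{\mu/(\mu+d)},\qquad d\ge0. \tag{1.4}$$

One may therefore shift until a known bound has overcome its constant, and then transfer that bound to $A$.

Third, for diagonalizable $A$, a cycle of $2m\lceil4+\ln K(T)\rceil$ steps does at least as well as the best polynomial of degree $m$ on $\sigma(A)\cup\{\mu\}$, with no constant in front.

The upper bounds hold for every cycle and every initial residual. The lower bound in (1.3) concerns $\Phi_m$ itself, which need not be attained by a single right-hand side when $A$ is nonnormal [22].

Section 2 defines the method and the quantities above. We prove (1.3) in Section 3, and (1.4) and its consequences in Section 4. Section 5 shows in what respects the results are sharp, and Section 6 relates them to other techniques.

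### Notation

We write $A=M-R$ with $M$ symmetric and $R$ skew-symmetric, and $\mu:=\lambda_{\min}(M)>0$. The order of $A$ is $N$. The spectrum, spectral radius, and spectral norm of $X$ are $\sigma(X)$, $\rho(X)$, and $\|X\|$. For rectangular matrices, $(X,Y):=\operatorname{tr}Y^TX$ and $\|X\|_F:=(X,X)^{1/2}$, so that $(AX,X)\ge\mu\|X\|_F^2$.

The real polynomials of degree at most $n$ form the space $\Pi_n$, and $P_n:=\{p\in\Pi_n:p(0)=1\}$. Arithmetic is assumed exact.

## 2. The Restarted Method and Its Convergence Factor

In this section, we define the quantities to be compared and express them through least squares problems.

After $n$ steps, the GCR residual satisfies

$$\|r_n\|=\min_{p\in P_n}\|p(A)r_0\|.$$

The method GCR($k$) restarts after every $k+1$ steps. Its residuals therefore obey

$$\|r_{j(k+1)}\|\le\Phi_{k+1}(A)^j\,\|r_0\| \tag{2.1}$$

(see [7, Corollary 3.4]). Since $\Phi_n$ is nonincreasing in $n$, a bound on $\Phi_{2m}$ applies to GCR($k$) for all $k\ge2m-1$. For normal $A$, the worst residual ratio over one cycle equals $\Phi_{k+1}(A)$ [11].

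If the minimal polynomial of $A$ has degree at most $m$, then GCR terminates within $m$ steps. We exclude this case whenever $\tau_m$ or $\delta_m$ appears, and define

$$\tau_m:=\max_{0\ne q\in\Pi_m}\frac{|q'(0)|}{\|q(A)\|},\qquad \delta_m:=\lambda_{\min}\bigl(\tau_mM+\tfrac14\tau_m^2A^TA\bigr). \tag{2.2}$$

We call $\tau_m$ the Markov constant of $A$, by analogy with Markov's inequality on an interval. It is easier to estimate than $\Phi_m$. Overestimating $\|q(A)\|$ by a factor of two costs only a factor of two in $\tau_m$, whereas it may destroy all information about $1-\Phi_m$.

For a nonzero matrix $Z$ with $N$ rows, let

$$\varepsilon_n(Z):=\min_{p\in P_n}\|p(A)Z\|_F/\|Z\|_F .$$

This is the residual ratio of GCR for $\operatorname{diag}(A,\dots,A)$ when the columns of $Z$ are stacked to form the initial residual. The following duality is standard.

**Lemma 2.1.** Let $\ell$ be a nonzero linear functional on $\Pi_n$. There is an $N\times N$ matrix $X$ with $\|X\|_F=1$ such that

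$$\min_{\ell(q)=1}\|q(A)X\|_F=\min_{\ell(q)=1}\|q(A)\|.$$

In particular, $\Phi_n(A)=\max_Z\varepsilon_n(Z)$.

**Proof.** The number $\|q(A)\|^2$ is the maximum of $\operatorname{tr}(q(A)Yq(A)^T)$ over the compact convex set of positive-semidefinite $Y$ of trace one. This expression is convex in $q$ and linear in $Y$. By the minimax theorem, the minimum and maximum may be interchanged. Take $X=Y^{1/2}$ for a maximizing $Y$. The last assertion is the case $\ell(q)=q(0)$.

Q.E.D.

## 3. Convergence of GCR(k)

In this section, we prove the two bounds in (1.3). We begin with some relations satisfied by divided differences on a Krylov subspace.

Let $n\ge2$, and let $Z$ be such that

$$\langle g,h\rangle:=\bigl(Ag(A)Z,\ Ah(A)Z\bigr) \tag{3.1}$$

is an inner product on $\Pi_{n-1}$. Denote its norm, and the induced operator norm, by $\|\cdot\|_Z$. The form (3.1) is an inner product whenever $\varepsilon_n(Z)>0$. Indeed, if $g(A)Z=0$ for a nonzero $g\in\Pi_n$, then dividing $g$ by a power of $z$ and rescaling gives $\varepsilon_n(Z)=0$.

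For real $a$, define an operator on $\Pi_{n-1}$ by

$$(D_ah)(z):=\frac{h(z)-h(a)}{z-a}.$$

Let $H_a:=\frac12(D_a+D_a^*)$ be its symmetric part with respect to (3.1).

**Theorem 3.1.** Let $a\le\mu$. Then $H_a$ has exactly one negative eigenvalue, counted with multiplicity. Denote it by $-\theta(a)/2$. The following relations hold:

$$\|D_a\|_Z\le\theta(a); \tag{3.2a}$$

$$|q'(a)|\le\theta(a)\,\|q(A)\|\quad\text{for all }q\in\Pi_m,\text{ if }2m\le n. \tag{3.2b}$$

Moreover, there is a $g\in P_{n-1}$ such that $Y:=g(A)Z$ satisfies

$$(Z,AY)=(Y,AY)+\tfrac12\theta(0)\,\|AY\|_F^2. \tag{3.2c}$$

**Proof.** Write $D$, $H$, $\theta$ for $D_a$, $H_a$, $\theta(a)$. If $h(a)=0$, then $h=(z-a)Dh$, and hence

$$\langle Hh,h\rangle=\langle Dh,(z-a)Dh\rangle\ge(\mu-a)\|Dh\|_Z^2\ge0. \tag{3.3}$$

Thus $H$ is nonnegative on a hyperplane and has at most one negative eigenvalue.

The operator $D$ is nonzero and nilpotent, so $\operatorname{tr}D=\operatorname{tr}D^2=0$. It follows that

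$$\operatorname{tr}H=0,\qquad \operatorname{tr}D^*D=2\operatorname{tr}H^2 .$$

Therefore $H\neq0$, it has a negative eigenvalue $-\theta/2$, and its other eigenvalues are nonnegative with sum $\theta/2$. In particular, the absolute values of the eigenvalues of $H$ sum to $\theta$, and $2\operatorname{tr}H^2\le\theta^2$. The latter gives (3.2a).

For (3.2b), let $E$ be the orthogonal projector onto $\Pi_{m-1}$, and define $Qh:=q\cdot Eh$. Since $2m\le n$, the operator $Q$ maps $\Pi_{n-1}$ into itself. By (3.1), $\|Q\|_Z\le\|q(A)\|$. The space $\Pi_{m-1}$ is invariant under $D$, so $(I-E)DE=0$. The product rule $D(qh)=q\,Dh+h(a)\,Dq$ then gives

$$(DQ-QDE)h=(Eh)(a)\,Dq .$$

Because $Dq\in\Pi_{m-1}$, the operator on the right has trace $(Dq)(a)=q'(a)$. With $L:=(I-E)Q=(I-E)QE$, we obtain

$$q'(a)=\operatorname{tr}(DQ)-\operatorname{tr}(DEQ)=\operatorname{tr}(DL).$$

On the other hand, $\operatorname{tr}(DL^*)=\operatorname{tr}\bigl((I-E)DEQ^*\bigr)=0$. Hence

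$$q'(a)=\operatorname{tr}\bigl(D(L+L^*)\bigr)=\operatorname{tr}\bigl(H(L+L^*)\bigr).$$

The operator $L$ consists of one off-diagonal block, so $\|L+L^*\|_Z=\|L\|_Z\le\|q(A)\|$. Evaluating the last trace in an orthonormal eigenbasis of $H$ proves (3.2b).

For (3.2c), let $g$ be an eigenvector of $H_0$ for its negative eigenvalue. By (3.3), $g(0)\ne0$, and we scale so that $g(0)=1$. Then $A\,(D_0g)(A)Z=Y-Z$, and (3.2c) is the equation $\langle D_0g,g\rangle=-\frac12\theta(0)\|g\|_Z^2$.

Q.E.D.

We can now compare a cycle with a backward Euler step for $\dot r=-Ar$.

**Theorem 3.2.** If the minimal polynomial of $A$ has degree greater than $m\ge1$, then

$$\Phi_{2m}(A)\le(1+\delta_m)^{-1/2}=\bigl\|(I+\tfrac12\tau_mA)^{-1}\bigr\|. \tag{3.4}$$

Hence, for $k\ge2m-1$, the residuals of GCR($k$) satisfy $\|r_{j(k+1)}\|\le(1+\delta_m)^{-j/2}\|r_0\|$.

**Proof.** Let $n=2m$ and $\varepsilon:=\Phi_n(A)$, which we may assume positive. By Lemma 2.1, choose $Z$ with $\|Z\|_F=1$ and $\varepsilon_n(Z)=\varepsilon$. By (3.2b), $\theta:=\theta(0)\ge\tau_m$.

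Take $g$ and $Y$ from (3.2c). Since $g\in P_n$, we have $\|Y\|_F\ge\varepsilon$. The polynomial $1-czg$ also lies in $P_n$ for every real $c$. Minimizing $\|Z-cAY\|_F$ over $c$ and using (3.2c) gives

$$1-\varepsilon^2\ge\frac{(Z,AY)^2}{\|AY\|_F^2}\ge\theta\,(Y,AY)+\tfrac14\theta^2\|AY\|_F^2\ge\delta_m\|Y\|_F^2\ge\delta_m\varepsilon^2 .$$

This is the inequality in (3.4). The equality follows by expanding $(I+\frac12\tau_mA)^T(I+\frac12\tau_mA)$, and the last assertion follows from (2.1).

Q.E.D.

For the converse, we need to know that the Markov constant also controls division by $A$.

**Lemma 3.3.** For every $h\in\Pi_{m-1}$,

$$\|h(A)-h(0)I\|\le2\tau_m\|Ah(A)\|,\qquad\|h(A)\|\le3\tau_m\|Ah(A)\|. \tag{3.5}$$

**Proof.** Applying (2.2) to $zh$ gives $|h(0)|\le\tau_m\|Ah(A)\|$. It therefore suffices to prove the first inequality, and we may assume $m\ge2$.

By Lemma 2.1, there is an $X$ with $\|X\|_F=1$ such that

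$$|q'(0)|\le\tau_m\|q(A)X\|_F\qquad\text{for all }q\in\Pi_m .$$

Let $u$ be a unit vector, let $\eta>0$, and put $Z:=[X,\ u,\ \eta I]$. The last block makes (3.1) an inner product on $\Pi_{m-1}$. Apply Theorem 3.1 with $n=m$, and let $\theta=\theta(0)$. By (3.2c),

$$\|Z-\theta AY\|_F^2=\|Z\|_F^2-2\theta\,(Y,AY)\le\|Z\|_F^2 .$$

The polynomial $q=1-\theta zg\in\Pi_m$ thus has $q'(0)=-\theta$ and $\|q(A)X\|_F\le\|Z\|_F$. Consequently $\theta\le\tau_m\|Z\|_F$. By (3.2a),

$$\|(h(A)-h(0)I)u\|\le\|D_0h\|_Z\le\theta\|h\|_Z\le\tau_m\|Z\|_F^2\,\|Ah(A)\| .$$

Since $\|Z\|_F^2=2+N\eta^2$, letting $\eta\to0$ completes the proof.

Q.E.D.

**Theorem 3.4.** If the minimal polynomial of $A$ has degree greater than $m\ge1$, then

$$\Phi_m(A)\ge1-52\,\delta_m . \tag{3.6}$$

**Proof.** Write $\tau=\tau_m$. Let $p=1-zh\in P_m$ attain $\Phi_m(A)\le1$, and write $h=a+zg$. Then $|a|\le\tau$ and $\|Ah(A)\|\le2$. Applying Lemma 3.3 first to $h$ and then to $g$ gives

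$$\|Ag(A)\|\le4\tau,\qquad\|g(A)\|\le12\tau^2 .$$

Let $y$ be a unit eigenvector for the eigenvalue $\delta_m$ in (2.2). Put $\alpha:=\tau(Ay,y)$ and $\beta:=\frac14\tau^2\|Ay\|^2$, so that $\alpha+\beta=\delta_m$. The vector $u:=g(A)Ay$ satisfies

$$\|u\|\le12\tau^2\|Ay\|,\qquad\|Au\|\le4\tau\|Ay\|,\qquad(Mu,u)\le48\tau^3\|Ay\|^2 .$$

By the Cauchy–Schwarz inequality for $M$,

$$(Au,y)=2(Mu,y)-(u,Ay)\le2\sqrt{192\,\alpha\beta}+48\beta\le48\alpha+52\beta .$$

Therefore

$$\Phi_m(A)\ge(p(A)y,y)=1-a(Ay,y)-(Au,y)\ge1-49\alpha-52\beta .$$

Q.E.D.

Thus, if some polynomial in $P_m$ has $\|p(A)\|\le1-\gamma$ with $\gamma>0$, then (3.4) certifies the factor $(1+\gamma/52)^{-1/2}$ at degree $2m$. In this sense the backward Euler comparison accounts for all progress that (2.1) can detect in a slow cycle.

## 4. Comparison with Shifted Systems

In this section, we prove (1.4) and use it to remove the leading constant from bounds such as (1.2). We keep the notation of Section 3 and put

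$$V(t):=I-2tD_{\mu-t},\qquad t>0 .$$

Divided differences satisfy $D_a-D_b=(a-b)D_aD_b$. Hence $D_{\mu-t}=D_\mu(I+tD_\mu)^{-1}$, and

$$V(t)=(I-tD_\mu)(I+tD_\mu)^{-1}. \tag{4.1}$$

We need two preliminary results. The first bounds $V(\mu)$ in terms of the progress of GCR, and the second extends that bound to larger $t$.

**Lemma 4.1.** If $\varepsilon_n(Z)>0$, then $\|V(\mu)\|_Z\le1/\varepsilon_n(Z)$.

**Proof.** Give $\Pi_n$ the Euclidean norm $\|g(A)Z\|_F$. The projection $g\mapsto g(0)$ onto the constants has norm $1/\varepsilon_n(Z)$. In a Euclidean space, a projection other than $0$ and $I$ has the same norm as its complement [21]. Thus $g\mapsto g-g(0)$ also has norm $1/\varepsilon_n(Z)$.

Given $h\in\Pi_{n-1}$, let $g:=(z-2\mu)h$ and $Y:=h(A)Z$. Then

$$\|g(A)Z\|_F^2=\|AY\|_F^2-4\mu\bigl[(AY,Y)-\mu\|Y\|_F^2\bigr]\le\|h\|_Z^2 .$$

Also $z\,V(\mu)h=zh-2\mu(h-h(0))=g-g(0)$. Hence

$$\|V(\mu)h\|_Z=\|(g(A)-g(0)I)Z\|_F\le\|h\|_Z/\varepsilon_n(Z).$$

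Q.E.D.

**Lemma 4.2.** The function $t^{-1}\ln\|V(t)\|_Z$ is nonincreasing for $t>0$.

**Proof.** Represent $D_\mu$ and $H_\mu$ by real matrices $D$ and $H$ in an orthonormal basis. For complex $w$ with $\operatorname{Re}w>0$, let

$$G(w):=w^{-1}I+wD^TD,\qquad B(w):=2G(w)^{-1}H .$$

For every complex $u\ne0$, the number $u^*Gu=\|u\|^2/w+w\|Du\|^2$ has positive real part. In particular, $G$ is invertible.

We claim that $B(w)$ has exactly one eigenvalue in the open left half-plane. If $Bu=\nu u$ with $u\neq0$ and $\nu\ne0$, then $\nu=2u^*Hu/u^*Gu$. The numerator is real, so $\operatorname{Re}\nu\ne0$. If $B^2u=0$, then $v:=Bu$ satisfies $Hv=0$ and $v^*Gv=2v^*Hu=0$, so $v=0$. The algebraic multiplicity of the eigenvalue zero is therefore $\dim\ker H$, independently of $w$.

The remaining eigenvalues vary continuously and never meet the imaginary axis, so the number in the left half-plane is constant. For real $w$, the matrix $G$ is symmetric and positive-definite. That number is then one, by Theorem 3.1 and Sylvester's law of inertia. This proves the claim.

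Call this eigenvalue $\nu(w)$. It is simple, and hence analytic in $w$. We have

$$(I\pm wD^T)(I\pm wD)=wG(w)\,\bigl(I\pm B(w)\bigr). \tag{4.2}$$

The left side is invertible because $D$ is nilpotent, so $\nu(w)\ne-1$. Consequently

$$\psi(w):=\ln\left|\frac{1-\nu(w)}{1+\nu(w)}\right|$$

is a positive harmonic function in the right half-plane. Harnack's inequality there states that $\psi(t)\le(t/s)\psi(s)$ for $0<s\le t$.

Finally, for real $t>0$, the matrices $G(t)\pm2H$ are positive-definite by (4.2). By (4.1),

$$\|V(t)\|_Z^2=\max_{u\ne0}\frac{u^T(G(t)-2H)u}{u^T(G(t)+2H)u}=\frac{1-\nu(t)}{1+\nu(t)} .$$

Thus $\ln\|V(t)\|_Z=\frac12\psi(t)$.

Q.E.D.

**Theorem 4.3.** Let $m\ge1$ and $t\ge\mu$. For every $q\in\Pi_m$ and every complex $z$ with $|z-\mu|\le t$,

$$|q(z)|\;\Phi_{2m}(A)^{t/\mu}\le\|q(A)\| . \tag{4.3}$$

In particular,

$$\Phi_{2m}(A)\le\Phi_m(A+dI)^{\mu/(\mu+d)}\qquad\text{for all }d\ge0. \tag{4.4}$$

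If the minimal polynomial of $A$ has degree greater than $m$, then also

$$\Phi_{2m}(A)\le(1+\mu\tau_m)^{-1}. \tag{4.5}$$

**Proof.** We may assume that $\Phi_{2m}(A)>0$, and we write $\Phi_{2m}(A)=e^{-\gamma\mu}$ with $\gamma\ge0$. Let $n=2m$ and choose $Z$ with $\varepsilon_n(Z)=\Phi_n(A)$. The largest eigenvalue of the symmetric part of $V(s)$ is $1+s\,\theta(\mu-s)$. By Lemmas 4.1 and 4.2,

$$1+s\,\theta(\mu-s)\le\|V(s)\|_Z\le e^{\gamma s},\qquad s\ge\mu . \tag{4.6}$$

Taking $s=\mu$ and using (3.2b) gives (4.5).

Now suppose $\|q(A)\|\le1$. By (3.2b) and (4.6),

$$|q'(\mu-s)|\le\frac{e^{\gamma s}-1}{s}\le\gamma e^{\gamma s},\qquad s\ge\mu .$$

The definition of $\Phi_{2m}$ gives $|q(0)|\le e^{\gamma\mu}$. Integrating from $s=\mu$ to $s=t$, we find $|q(\mu-t)|\le e^{\gamma t}$. By homogeneity, this proves (4.3) at the point $z=\mu-t$.

To treat the rest of the disk, write $q(\mu+w)=c\prod_i(w-w_i)$. Define the real polynomial $\tilde q$ by replacing each $w_i$ with $\tilde w_i:=|\operatorname{Re}w_i|+\mathrm i\operatorname{Im}w_i$. Let $A_0=A-\mu I$. If $\operatorname{Re}w_i<0$, then for every complex vector $u$,

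$$\|(A_0-\tilde w_iI)u\|^2-\|(A_0-w_iI)u\|^2=-4|\operatorname{Re}w_i|\operatorname{Re}(u^*A_0u)\le0 .$$

Since the factors commute, $\|\tilde q(A)\|\le\|q(A)\|$.

For $|w|\le t$, the real irreducible factors of $q(\mu+w)$ satisfy

$$|w-a|\le t+|a|,\qquad|w^2-2aw+b|\le t^2+2|a|t+b .$$

The right sides are the moduli of the corresponding factors of $\tilde q(\mu+w)$ at $w=-t$. Hence $|q(z)|\le|\tilde q(\mu-t)|$, and (4.3) follows from the case already proved.

For (4.4), let $p\in P_m$ attain $\Phi_m(A+dI)$. Apply (4.3) to $q(z)=p(z+d)$ with $t=\mu+d$ at the point $-d$.

Q.E.D.

Inequality (4.4) has a direct meaning for implicit time stepping. If $B$ is real with positive-semidefinite symmetric part and $0<h'\le h$, then

$$\Phi_{2m}(I+hB)\le\Phi_m(I+h'B)^{h'/h}.$$

After one doubling of the cycle length, the guaranteed number of cycles per digit grows at most linearly with the time step.

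We now turn to bounds with a leading constant.

**Theorem 4.4.** Let $p\in P_m$, $0<\varepsilon<1$, and $C\ge1$, and let $j$ be a positive integer. If

$$\|p(A)^j\|\le C\varepsilon^j\qquad\text{and}\qquad|p(\mu)|\le\varepsilon, \tag{4.7}$$

then

$$\Phi_{2mj}(A)\le\varepsilon^{(j-\ln C)/4}. \tag{4.8}$$

**Proof.** We may assume $j>\ln C$. Let $x:=\ln(1/\varepsilon)$. If $x\ge1$, then $\Phi_{2mj}(A)\le C\varepsilon^j\le\varepsilon^{j-\ln C}$, which implies (4.8).

If $x<1$, put $q:=p/\varepsilon$ and $t:=4\mu/x$. By the Schwarz lemma,

$$x\le e^x-1\le|q(0)-q(\mu)|\le\frac\mu t\max_{|z-\mu|=t}|q(z)-q(\mu)| .$$

The maximum is therefore at least $4$, so $|q(z)|\ge3>e$ at some point of the circle. Applying (4.3) to $q^j\in\Pi_{mj}$ at that point gives

$$e^j\,\Phi_{2mj}(A)^{4/x}\le C,$$

which is (4.8).

Q.E.D.

The first inequality in (4.7) shows a reduction only for $j>\ln C/\ln(1/\varepsilon)$, a threshold that is unbounded as $\varepsilon\to1$. The threshold in (4.8) is $j>\ln C$.

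**Corollary 4.5.** Let $A$ be diagonalizable with eigenvector matrix $T$, and let

$$\widehat M_m:=\min_{p\in P_m}\ \max_{\lambda\in\sigma(A)\cup\{\mu\}}|p(\lambda)| .$$

If $k+1\ge2m\lceil4+\ln K(T)\rceil$, then the residuals of GCR($k$) satisfy

$$\|r_{i(k+1)}\|\le(\widehat M_m)^i\,\|r_0\|,\qquad i\ge1 .$$

**Proof.** The set $\sigma(A)\cup\{\mu\}$ lies in the open right half-plane, so $\widehat M_m<1$. If $\widehat M_m=0$, the method terminates in the first cycle. Otherwise (4.7) holds for the minimizing $p$, with $\varepsilon=\widehat M_m$ and $C=K(T)$. Take $j=\lceil4+\ln K(T)\rceil$ and use (2.1).

Q.E.D.

For example, suppose that $\mu<1$ and that the eigenvalues lie in $[\mu,1]$, apart from $s$ real outliers $\lambda_i>1$. The polynomial $(1-z)\prod_i(1-z/\lambda_i)$ gives $\widehat M_{s+1}\le1-\mu$. A cycle of $2(s+1)\lceil4+\ln K(T)\rceil$ steps therefore has residual ratio at most $1-\mu$. This cycle length does not depend on $\mu$ or on the size of the outliers.

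Theorem 4.4 applies in the same way to any estimate $\|q(A)\|\le C\,|||q|||$ in which $|||\cdot|||$ is submultiplicative. This covers maxima over pseudospectra [8] and operator norms from other inner products [9].

When the constant is small, (4.5) can be used directly. Let $b:=\lambda_{\max}(M)+m^2\rho(R)$, let $w:=1-2(z-\mu)/b$, and let $q(z):=T_m(w)$, where $T_m$ is the Chebyshev polynomial. For $z$ in the field of values of $A$,

$$\tfrac12(|w-1|+|w+1|)\le1+2/m^2\le\cosh(2/m),$$

so $|q(z)|\le\cosh2$. Crouzeix and Palencia [5] proved that $\|q(A)\|$ is at most $1+\sqrt2$ times the maximum of $|q|$ on the field of values; the constant has since been lowered to $2$ [15]. Thus $\|q(A)\|<10$, while $|q'(0)|\ge2m^2/b$. It follows that

$$\Phi_{2m}(A)\le\left[1+\frac{m^2\lambda_{\min}(M)}{5\,\bigl(\lambda_{\max}(M)+m^2\rho(R)\bigr)}\right]^{-1}.$$

This uses the same three quantities as [7, Theorem 4.4], but $\rho(R)$ now enters to the first power rather than the second.

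## 5. Sharpness of the Bounds

In this section, we show that the degrees in (3.4), (3.6), and (4.4), the exponent in (4.4), and the order of the threshold $\ln C$ in (4.8) cannot be improved. We make no such claim for the constants $52$ and $4$.

**Theorem 5.1.** Let $m\ge1$.

(a) For every $c>0$, there are a real normal $A$ with $\mu>0$ and a $d>0$ such that

$$\Phi_{2m-1}(A)>\Phi_m(A+dI)^{c\mu/(\mu+d)}\qquad\text{and}\qquad\Phi_{2m-1}(A)>(1+\delta_m)^{-c}.$$

(b) For every $c>1$, there are such an $A$ and $d$ with

$$\Phi_{2m}(A)>\Phi_m(A+dI)^{c\mu/(\mu+d)}.$$

**Proof.** Let $0<\mu<\eta<1$ and $d:=\eta-\mu$. For large $L$, put

$$S_0:=\{0,\ \pm\mathrm i\eta,\ 2\},\qquad S:=S_0\cup\{jL\pm\mathrm i:1\le j\le m-1\}.$$

Let $A$ be real and normal with spectrum $\mu+S$. We use the variable $w=z-\mu$, and first let $L\to\infty$ with $\mu$ and $\eta$ fixed.

The polynomial $(1-w)\prod_{j=1}^{m-1}(1-w/(jL))$ tends to $1-w$ locally uniformly. Its modulus at $jL\pm\mathrm i$ tends to $\binom{m-1}{j}^{-1}\le1$, so its maximum modulus on $S$ tends to $\sqrt{1+\eta^2}$. Since $\delta_m\ge\mu\tau_m$, this gives

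$$\limsup\Phi_m(A+dI)^{\mu/(\mu+d)}\le e^{-\lambda\mu},\qquad\liminf\delta_m\ge\mu/2, \tag{5.1}$$

where

$$\lambda:=\frac1\eta\ln\frac{1+\eta}{\sqrt{1+\eta^2}}>0 .$$

Note that $\lambda\to1$ as $\eta\to0$.

Next let $l\in\{1,2\}$. Consider polynomials in $\Pi_{2m-2+l}$ that are bounded by one on $S$. Write them in Lagrange form, using $l+1$ points of $S_0$ and the $2m-2$ distant points. On bounded sets, the basis polynomial of a distant point is $O(L^{-l})$, and the others tend to polynomials of degree $l$. Every sequence of these bounded polynomials with $L\to\infty$ thus has a subsequence converging to a member of $\Pi_l$. Hence

$$\limsup\frac1{\Phi_{2m-2+l}(A)}\le e_l:=\max\{|g(-\mu)|:\ g\in\Pi_l,\ |g|\le1\text{ on }S_0\}. \tag{5.2}$$

For $g=a-bw$, the constraint $a^2+b^2\eta^2\le1$ gives $e_1\le(1+\mu^2/\eta^2)^{1/2}=1+O(\mu^2)$. Comparing this with (5.1) for small $\mu$ proves (a).

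For (b), we claim that $e_2\le1+\mu+o(\mu)$ as $\mu\to0$ with $\eta$ fixed. Otherwise there are $\zeta>0$, a sequence $\mu\to0$, and admissible polynomials $g=a-bw+b'w^2$ with $g(-\mu)\ge1+(1+\zeta)\mu$. Their coefficients are bounded and $a\le1$. A subsequence therefore converges to an admissible polynomial with $a=1$ and $b\ge1+\zeta$. For this limit, $|g(\mathrm i\eta)|\le1$ implies $b^2\le2b'$, and $g(2)\le1$ implies $2b'\le b$. Thus $b\le1$, a contradiction.

Now choose $\eta$ so that $c\lambda>1$, then $\mu$ small, and then $L$ large. Assertion (b) follows from (5.1) and (5.2).

Q.E.D.

The degree in (3.6) cannot be raised either. For $A=\operatorname{diag}(\mu,1,\dots,m)$ we have $\Phi_{m+1}(A)=0$, while $\tau_m$ stays bounded and $\delta_m\to0$ as $\mu\to0$.

**Theorem 5.2.** Let $A$ be the lower triangular matrix of order $N\ge2$ whose entries on and below the diagonal equal one. Then (4.7) holds for all $j$ with $p=1-z$, $\varepsilon=\frac12$, and $C=3^N$. However,

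$$\Phi_n(A)\ge e^{-n^2/N},\qquad1\le n\le N/2 .$$

Hence, for fixed $c>0$, a bound $\Phi_n(A)\le\varepsilon^{cn}$ with $n\ge1$ requires $n$ to be at least a constant multiple of $\ln C$.

**Proof.** Here $M=\frac12(I+\mathbf 1\mathbf 1^T)$, so $\mu=\frac12$ and $p(\mu)=\frac12$. The largest absolute row and column sums of $(I-A)^j$ equal $\binom{N-1}{j}\le3^N2^{-j}$. This proves (4.7).

Let $r_0$ be the first coordinate vector. The vectors $Ar_0,\dots,A^nr_0$ span the polynomials of degree less than $n$ sampled at $0,\dots,N-1$. The orthonormal polynomials $\varphi_i$ on these points are the discrete Chebyshev polynomials, for which [20, Section 2.8]

$$\varphi_i(0)^2=\frac{(2i+1)\,((N-1)!)^2}{(N-1-i)!\,(N+i)!}.$$

By induction on $n$,

$$\|r_n\|^2=1-\sum_{i=0}^{n-1}\varphi_i(0)^2=\prod_{i=1}^n\frac{N-i}{N+i-1}.$$

For $n\le N/2$, it follows that

$$-\ln\|r_n\|^2\le\sum_{i=1}^n\frac{2i-1}{N-i}\le\frac{2n^2}{N}.$$

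Q.E.D.

The condition on $p(\mu)$ in (4.7) is also needed. Fix $n$ and distinct numbers $\lambda_0,\dots,\lambda_n\in(0,1)$, and let

$$A=\eta\begin{pmatrix}\eta&1\\-1&1\end{pmatrix}\oplus\operatorname{diag}(\lambda_0,\dots,\lambda_n).$$

For small $\eta>0$, we have $\|(I-A)^j\|\le C(1-\eta/4)^j$ with $C$ independent of $\eta$, $j$, and $n$. But $\tau_n$ is bounded as $\eta\to0$, and the first coordinate vector shows that $\delta_n=O(\eta^2)$. By Theorem 3.4, $\Phi_n(A)\ge1-O(\eta^2)$.

## 6. Other Approaches

In this section, we describe the closest earlier ideas and what our results leave open.

Imitating an implicit step by explicit ones is a familiar idea for monotone equations. It underlies Korpelevich's extragradient method [13] and the hybrid proximal method of Solodov and Svaiter [17]. For linear systems, an extragradient step is a residual polynomial of degree two. The analyses of Tseng [23] and of Azizian, Mitliagkas, Lacoste-Julien, and Gidel [1] give, up to constants, the case $m=1$ of Theorem 3.2 with $\tau_1$ replaced by $1/\|A\|$. Theorems 3.2 and 3.4 identify the step length available at every degree and show that the comparison has a converse.

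A second line of work estimates polynomial norms through a set in the complex plane. Beckermann, Goreinov, and Tyrtyshnikov [3] and Beckermann [2] improved the rate in (1.1) in this way, at the price of a leading constant. Spillane and Szyld [18] treated rectangles. Chen, Epperly, Mahoney, Meyer, and Urschel [4] found the complexity of unrestarted GMRES for spectra in polar rectangles. Their iteration count also involves $\ln K(T)$, but multiplied by a power of the spectral condition number. Such estimates, applied to $A+dI$, can be inserted into (4.4) to obtain bounds for short cycles.

Our proofs use no enclosing set and do not construct the residual polynomial. They work with the nilpotent operators $D_a$, whose symmetric parts have one negative eigenvalue. Controlling a quasinilpotent operator by the trace norm of one Hermitian component is a classical theme in the theory of Volterra operators [10]. We are not aware of earlier statements of (3.2b), of (1.3) for general $m$, or of (1.4).

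Our lower bound (3.6) describes the worst single cycle for a normal matrix, and for $\operatorname{diag}(A,\dots,A)$ in general. On a particular nonnormal system, GCR($k$) may converge faster, either within one cycle or through the interaction of successive cycles. We have not determined that rate.

## References

[1] W. Azizian, I. Mitliagkas, S. Lacoste-Julien, and G. Gidel. A tight and unified analysis of gradient-based methods for a whole spectrum of differentiable games. In Proceedings of AISTATS, 2020.

[2] B. Beckermann. Image numérique, GMRES et polynômes de Faber. Comptes Rendus Mathématique 340:855-860, 2005.

[3] B. Beckermann, S. A. Goreinov, and E. E. Tyrtyshnikov. Some remarks on the Elman estimate for GMRES. SIAM Journal on Matrix Analysis and Applications 27:772-778, 2006.

[4] C. Chen, E. N. W. Epperly, M. W. Mahoney, R. A. Meyer, and J. Urschel. A new angle on matrix-vector complexity. arXiv:2611.31955, 2026.

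[5] M. Crouzeix and C. Palencia. The numerical range is a $(1+\sqrt2)$-spectral set. SIAM Journal on Matrix Analysis and Applications 38:649-655, 2017.

[6] M. Eiermann and O. G. Ernst. Geometric aspects of the theory of Krylov subspace methods. Acta Numerica 10:251-312, 2001.

[7] S. C. Eisenstat, H. C. Elman, and M. H. Schultz. Variational iterative methods for nonsymmetric systems of linear equations. Research Report 209, Yale University, 1981. Also in SIAM Journal on Numerical Analysis 20:345-357, 1983.

[8] M. Embree. How descriptive are GMRES convergence bounds? arXiv:2209.01231.

[9] M. Embree. Extending Elman's bound for GMRES. arXiv:2312.15022.

[10] I. C. Gohberg and M. G. Krein. Theory and Applications of Volterra Operators in Hilbert Space. American Mathematical Society, Providence, 1970.

[11] A. Greenbaum and L. Gurvits. Max-min properties of matrix factor norms. SIAM Journal on Scientific Computing 15:348-358, 1994.

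[12] A. Greenbaum and L. N. Trefethen. GMRES/CR and Arnoldi/Lanczos as matrix approximation problems. SIAM Journal on Scientific Computing 15:359-368, 1994.

[13] G. M. Korpelevich. The extragradient method for finding saddle points and other problems. Ekonomika i Matematicheskie Metody 12:747-756, 1976.

[14] J. Liesen and P. Tichý. The field of values bound on ideal GMRES. arXiv:1211.5969.

[15] E. Lorist and F. Schwenninger. A solution to Crouzeix's conjecture. arXiv:2608.03841, 2026.

[16] Y. Saad and M. H. Schultz. GMRES: a generalized minimal residual algorithm for solving nonsymmetric linear systems. SIAM Journal on Scientific and Statistical Computing 7:856-869, 1986.

[17] M. V. Solodov and B. F. Svaiter. A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator. Set-Valued Analysis 7:323-345, 1999.

[18] N. Spillane and D. B. Szyld. Improved polynomial bounds and acceleration of GMRES by solving a min-max problem on rectangles, and by deflating. arXiv:2504.05723, 2025.

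[19] G. Starke. Field-of-values analysis of preconditioned iterative methods for nonsymmetric elliptic problems. Numerische Mathematik 78:103-117, 1997.

[20] G. Szegő. Orthogonal Polynomials. Fourth edition, American Mathematical Society, Providence, 1975.

[21] D. B. Szyld. The many proofs of an identity on the norm of oblique projections. Numerical Algorithms 42:309-323, 2006.

[22] K.-C. Toh. GMRES vs. ideal GMRES. SIAM Journal on Matrix Analysis and Applications 18:30-36, 1997.

[23] P. Tseng. On linear convergence of iterative methods for the variational inequality problem. Journal of Computational and Applied Mathematics 60:237-252, 1995.
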